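# Manifold Learning from Finitely Many Eigenvalues and Triple Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral estimators of manifold distance are built from the first $q$ eigenvalues of the Laplace–Beltrami operator and the triple products of the corresponding eigenfunctions. We ask what this finite list of numbers determines. For a compact homogeneous space, or a finite quotient of one, a finite list determines the manifold up to isometry among all closed Riemannian manifolds of the same dimension, with no bound on their curvature, diameter or topology. For a generic metric in dimension at least two, no finite list does: exactly the same numbers are shared by metrics of arbitrarily small diameter. Among manifolds of the same dimension with a fixed lower Ricci bound, however, the list determines every smooth closed manifold up to a Gromov–Hausdorff error smaller than any power of $q$, with Hölder dependence on errors in the list. The main tool is a known sum rule, through which the list bounds its own truncation error. It holds as an inequality for graph Laplacians, and yields a converse to their spectral convergence.

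## 1. Introduction

Point clouds, meshes and similarity networks are often modelled as samples from a latent Riemannian manifold $M$. The object of inference is then $M$ itself, with its intrinsic distances. In practice the data are reduced to a graph Laplacian, of which only the first few eigenvalues and eigenvectors are reliable. Eigenvectors are indexed by sample points and cannot be compared across data sets. Two families of numbers can be: the eigenvalues $\lambda_i$ and the *triple products*
$$c_{ijk}=\int_M e_ie_je_k\,d\mu$$
of the eigenfunctions.

These numbers are the structure constants of the Spectral Exterior Calculus (Berry and Giannakis, 2020). Asta (2021) truncates them at a finite level and combines them with the eigenvectors to estimate a spectrally truncated Connes distance (cf. Connes and van Suijlekom, 2021). There the geometry is recovered only in the limit, and the truncation error is controlled by a decay rate whose constants depend on the unknown manifold. This paper asks what the truncated list itself knows about $M$.

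Eigenvalues alone know little. In dimension at least three, any finite list of them occurs on every closed manifold (Colin de Verdière, 1987). Even the whole spectrum fails to determine flat tori (Milnor, 1964) or lens spaces (Ikeda, 1980). The *infinite* list of eigenvalues and triple products does determine $M$, because it recovers the algebra $C^\infty(M)$ together with the Laplacian. See Schildkraut and Speciel (2026), and Connes (2008) for a related complete invariant. Greilhuber and Speciel (2026) relate the decay of triple products to analyticity of the metric. Work on Gel'fand's inverse problem uses different data, namely the values of eigenfunctions on an open set, and assumes curvature bounds (Bosi, Kurylev and Lassas, 2017; Honda and Lu, 2026). We know of no earlier result in which finitely many eigenvalues and triple products determine a manifold.

We prove four results.

Firstly, a finite list determines $M$ *exactly*, among all closed manifolds of its dimension, whenever the eigenfunctions of $M$ span a finitely generated algebra [Theorem 4]. This covers every compact homogeneous space, closed flat manifold and spherical space form. For the round 2-sphere, the first eight nonconstant eigenfunctions suffice.

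Secondly, this behaviour is exceptional. For a generic metric, no finite list gives even a positive lower bound on the diameter [Theorem 5].

Thirdly, for every $M$, any weighted graph or manifold with nearly the same list maps to $M$ in a way that nearly matches measures and eigenfunctions [Theorem 6]. No regularity of the competitor is assumed.

Lastly, for competitors of the same dimension with a lower Ricci bound, that map nearly preserves distances, with a truncation error smaller than any power of $q$ [Theorem 7].

The obstacle in the positive results is that a competitor could hide most of a product $e_ie_j$ in frequencies that the list does not see. This is ruled out by the identity
$$\sum_{k\ge0}\Big(\lambda_k-\tfrac43\lambda_i\Big)c_{iik}^2=0 .$$
Its high-frequency terms all have one sign, so the visible terms bound the invisible ones. The identity is not new. It is a Kaluza–Klein sum rule, used by Bonifacio and Hinterbichler (2019, 2020) to bound eigenvalues and overlap integrals. Its version for graphs is the case $p=4$ of the Stroock–Varopoulos inequality (Varopoulos, 1985). Our contribution is to use it for rigidity and reconstruction.

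Some questions remain. We do not know whether the algebraic hypothesis of Theorem 4 is necessary, and we do not decide the case of hyperbolic manifolds. The Hölder exponent in Theorem 7 is not optimized.

## 2. Conventions

A *manifold* is a closed, connected, smooth Riemannian manifold of dimension at least two. Its volume measure $\mu$ is normalized to have mass one, and $\|\cdot\|$ is the norm of $L^2(\mu)$. We list the eigenvalues of $-\Delta$, with multiplicity, as $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with real orthonormal eigenfunctions $e_0=1,e_1,e_2,\dots$. Let $V_q$ be the span of $e_0,\dots,e_q$, let $P_q$ be the orthogonal projection onto it, and let $\mathcal E(f,h)=-\int f\Delta h\,d\mu$.

Throughout, $M$ is a fixed manifold of dimension $d$ and $N$ is a competitor. Objects on $N$ carry a prime. Constants $C,c$ may depend on $M$ and on the fixed parameters of a statement, but never on $N$.

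## 3. Background

### 3.1 Geometry

Write $\Gamma(f,h)=\nabla f\cdot\nabla h$. The product rule gives
$$2\Gamma(e_i,e_j)=(\Delta+\lambda_i+\lambda_j)(e_ie_j).\tag{1}$$
Finite sums of eigenfunctions are dense in $C^\infty(M)$. So we may fix $m$, with $\lambda_m<\lambda_{m+1}$, such that
$$\Phi=(e_1,\dots,e_m):M\to\mathbb R^m$$
is an embedding (cf. Bérard, Besson and Gallot, 1994). A change of eigenbasis only changes $\Phi$ by an orthogonal map. For smooth $Q$ the chain rule reads
$$\Delta(Q\circ\Phi)=\sum_{i,j\le m}\partial_i\partial_jQ(\Phi)\,\Gamma(e_i,e_j)-\sum_{i\le m}\lambda_ie_i\,\partial_iQ(\Phi).\tag{2}$$
Both formulas also hold on a competitor manifold, with $\Phi'=(e_1',\dots,e_m')$.

Let $\mathcal O$ be a tubular neighbourhood of $\Phi(M)$, and $\mathcal O_0\subset\mathcal O$ a smaller closed tube. Let $\pi:\mathcal O\to M$ be the nearest-point projection followed by $\Phi^{-1}$.

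### 3.2 Graph Laplacians

A *weighted graph* is a finite connected graph with symmetric weights $w_{xy}\ge0$ and a positive probability measure $\mu$ on its vertices. Its Laplacian and energy are
$$\Delta f(x)=\frac1{\mu(x)}\sum_yw_{xy}\big(f(y)-f(x)\big),\qquad \mathcal E(f,h)=\frac12\sum_{x,y}w_{xy}\big(f(x)-f(y)\big)\big(h(x)-h(y)\big).$$
This includes the unnormalized and random-walk Laplacians of a sample. Eigenvalues and triple products are defined as for manifolds.

**Definition 1.** A manifold or weighted graph $N$ is *$(q,\delta)$-close* to $M$ if, for some choice of eigenbases,
$$|\lambda_i'-\lambda_i|\le\delta,\qquad|c'_{ijk}-c_{ijk}|\le\delta\qquad(0\le i,j,k\le q).$$
It is *$q$-equivalent* to $M$ if this holds with $\delta=0$. In either case $U:V_q\to V_q'$ denotes the linear isometry with $Ue_i=e_i'$.

### 3.3 The Laplace–Beltrami Operator

**Definition 2.** The manifold $M$ has *polynomial type* if $A=\bigcup_qV_q$ is a finitely generated algebra under pointwise multiplication.

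Diffusion operators with polynomial eigenfunctions are studied by Bakry, Orevkov and Zani (2021). When $M$ has polynomial type, we take $m$ so large that $V_m$ generates $A$.

**Proposition 3.** Every compact homogeneous Riemannian manifold has polynomial type. So does its quotient by a finite group of isometries acting freely.

*Proof.* Let the isometry group $G$ act transitively. Eigenspaces are finite-dimensional and $G$-invariant. Isotypic components of $L^2(M)$ are finite-dimensional and $\Delta$-invariant. Hence $A$ is the space of $G$-finite functions, which is an algebra.

The subalgebra generated by $V_m$ is $G$-invariant, and it is dense by Stone–Weierstrass. It therefore contains every isotypic component and equals $A$.

For a finite quotient, the corresponding algebra is the ring of invariants of a finite group acting on $A$. This is finitely generated by the Hilbert–Noether theorem. ∎

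Spherical space forms are such quotients, and so are closed flat manifolds, by Bieberbach's theorem.

## 4. Finite Determination

**Theorem 4.** Let $M$ have polynomial type. There is $q$ such that every manifold $N$ that is $q$-equivalent to $M$ admits a Riemannian submersion $\Psi:N\to M$ with $\Delta'(f\circ\Psi)=(\Delta f)\circ\Psi$ for all smooth $f$. If $\dim N=\dim M$, then $\Psi$ is an isometry. For the round sphere $\mathbb S^d$ one can take $q=(d^2+5d+2)/2$.

Submersions cannot be avoided, since the product of $M$ with a short circle is $q$-equivalent to $M$.

**Theorem 5.** Let $X$ be a closed connected smooth manifold of dimension at least two. For each $q$ there is an open dense set $\mathcal G_q$ of smooth metrics on $X$ with the following property. For all $g\in\mathcal G_q$ and $\eta>0$, some metric conformal to $g$ is $q$-equivalent to $g$, has the same volume as $g$, and has diameter less than $\eta$.

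A residual set of metrics therefore has this property for every $q$. The next two theorems apply to every $M$.

**Theorem 6.** Fix $s>0$ and $0<\alpha<1/2$. Let $N$ be a weighted graph, or a manifold of any dimension, that is $(q,\delta)$-close to $M$ with $q\ge m$. There is a Borel map $\Psi:N\to M$ such that, for all $i\le q$ and $F\in C^\infty(M)$,
$$\|e_i'-e_i\circ\Psi\|\le C_i\,(q^{-s}+\delta^\alpha),\qquad\Big|\int F\circ\Psi\,d\mu'-\int F\,d\mu\Big|\le C_F\,(q^{-s}+\delta^\alpha).$$
The constants depend only on $M,s,\alpha$, and on $i$ or $F$.

Spectral convergence theorems assume that a graph was sampled from $M$ and deduce that its eigenvectors approximate eigenfunctions. Theorem 6 goes the other way: from the numbers alone, it produces latent positions $\Psi(x)$ for the vertices.

**Theorem 7.** Fix $K\ge0$ and put $\beta=1/(18(d+1)(d+2))$. Let $N$ range over $d$-dimensional manifolds with $\mathrm{Ric}\ge-K$.

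(a) For each $s>0$ there is $C$ such that, if $N$ is $(q,\delta)$-close to $M$ with $q\ge C$ and $\delta\le1/C$, then
$$d_{GH}(M,N)\le C\,(q^{-s}+\delta^\beta).$$

(b) If $M$ is homogeneous, there are $q$ and $C$ such that, if $N$ is $(q,\delta)$-close to $M$ with $\delta\le1/C$, then
$$d_{GH}(M,N)\le C\,\delta^\beta.$$

By Theorem 5, the Ricci bound cannot be dropped from (a).

**Corollary 8.** Suppose $\mathrm{Ric}_M\ge-K$. Let $N_n$ be weighted graphs that are $(q_n,\delta_n)$-close to $M$, with $q_n\to\infty$ and $\delta_n\to0$. Let $\hat M_n$ be any $d$-dimensional manifold with $\mathrm{Ric}\ge-K$ that is $(q_n,\delta_n)$-close to $N_n$, for the same eigenbasis of $N_n$. Then for every $s$,
$$d_{GH}(\hat M_n,M)=O(q_n^{-s}+\delta_n^\beta).$$
If $M$ is homogeneous, a sufficiently large constant $q_n=q$ gives $O(\delta_n^\beta)$.

Such manifolds $\hat M_n$ exist, because $M$ is one. The corollary is Theorem 7 applied with $2\delta_n$.

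## 5. Proofs

### 5.1 Tail bounds

For a manifold or weighted graph, and $i,j\le q$, put
$$R_{ij}=e_ie_j-P_q(e_ie_j),\qquad T_i=\sum_{k\le q}\Big(\tfrac43\lambda_i-\lambda_k\Big)c_{iik}^2,\qquad S_{ij}=\sum_{k\le q}\big(c_{iik}c_{jjk}-c_{ijk}^2\big).$$
The function $R_{ij}$ is what truncation discards. The numbers $T_i$ and $S_{ij}$ are computed from the truncated list.

**Lemma 9.** We have
$$\Big(\lambda_q-\tfrac43\lambda_i\Big)\|R_{ii}\|^2\le T_i,\qquad\|R_{ij}\|^2=S_{ij}+\langle R_{ii},R_{jj}\rangle.$$
On a manifold, moreover, $T_i=\mathcal E(R_{ii},R_{ii})-\frac43\lambda_i\|R_{ii}\|^2$.

*Proof.* On a manifold,
$$\mathcal E(f^2,f^2)=4\int f^2|\nabla f|^2d\mu=\tfrac43\,\mathcal E(f^3,f).$$
On a graph, $\mathcal E(f^2,f^2)\le\frac43\mathcal E(f^3,f)$, because
$$4(a^3-b^3)(a-b)-3(a^2-b^2)^2=(a-b)^4\ge0.$$
Take $f=e_i$, so that $\mathcal E(f^3,f)=\lambda_i\|e_i^2\|^2$. Expanding $e_i^2$ in eigenfunctions gives
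$$\sum_{k>q}\Big(\lambda_k-\tfrac43\lambda_i\Big)c_{iik}^2\le T_i,$$
with equality on a manifold. This proves the first and last claims. The second follows from $\|e_ie_j\|^2=\langle e_i^2,e_j^2\rangle$. ∎

Lemma 9 bounds the $L^2$ truncation error of a product by computable quantities, with no geometric constant.

### 5.2 Exact data

*Proof of Theorem 4.* **Choice of $q$.** Let $I$ be the ideal of real polynomials in $m$ variables that vanish on $\Phi(M)$. By (1), $\Gamma(e_i,e_j)\in A$. So $\Gamma(e_i,e_j)=G_{ij}(\Phi)$ for polynomials $G_{ij}$, where $i,j\le m$. Let $n\ge2$ bound the degrees of the $G_{ij}$ and of a finite set of generators of $I$.

Choose $p\ge m$ so that $V_p$ contains $Q(\Phi)$ whenever $\deg Q<n$. Fix a small geodesic ball $B\subset M$, with first Dirichlet eigenvalue $\lambda_*$. Choose $q$ so that
$$V_p\cdot V_p\subset V_q,\qquad\lambda_q>\tfrac43\lambda_p,\qquad\lambda_q>\lambda_*.\tag{3}$$
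We take $p$ and $q$ at the ends of eigenspaces, so that these choices do not depend on the eigenbasis.

**An algebra homomorphism.** Let $N$ be $q$-equivalent to $M$, and let $i,j\le p$. On $M$ we have $R_{ij}=0$, so $T_i=S_{ij}=0$ by Lemma 9. These numbers are the same for $N$. Lemma 9 on $N$ then gives first $R'_{ii}=0$ and then $R'_{ij}=0$. Hence
$$U(fh)=Uf\cdot Uh\qquad(f,h\in V_p).$$
By induction on the degree, $U(Q(\Phi))=Q(\Phi')$ whenever $\deg Q\le n$. In particular the generators of $I$ vanish on $\Phi'(N)$. Therefore
$$\Theta:A\to C^\infty(N),\qquad\Theta(Q(\Phi))=Q(\Phi'),$$
is a well-defined algebra homomorphism.

Since $U$ commutes with the Laplacians on $V_q$, formula (1) gives
$$\Gamma'(e_i',e_j')=U\Gamma(e_i,e_j)=G_{ij}(\Phi')\qquad(i,j\le m).\tag{4}$$
By (2) and (4), $\Delta'\Theta=\Theta\Delta$ on all of $A$.

**The submersion.** Every $f\in A$ can be written as $\int f\,d\mu+\Delta h$ with $h\in A$. Hence $\int\Theta f\,d\mu'=\int f\,d\mu$. The compactly supported measures $\Phi'_*\mu'$ and $\Phi_*\mu$ thus have the same moments, and so they are equal. Their supports agree, which means $\Phi'(N)=\Phi(M)$.

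The map $\Psi=\Phi^{-1}\circ\Phi'$ is therefore smooth, onto and measure preserving, and $\Theta f=f\circ\Psi$. The differentials of $e_1,\dots,e_m$ span each cotangent space of $M$. So (4) says that $d\Psi\,d\Psi^*=\mathrm{id}$, that is, $\Psi$ is a Riemannian submersion. It intertwines the Laplacians on $A$, and hence on $C^\infty(M)$ by density.

**Equal dimensions.** If $\dim N=d$, then $\Psi$ is a Riemannian covering. The functions $e_i\circ\Psi$ are orthonormal eigenfunctions on $N$, and $M$ and $N$ have the same number of eigenvalues below $\lambda_q$. So every eigenfunction of $N$ with eigenvalue below $\lambda_q$ is pulled back from $M$.

Suppose the covering has at least two sheets. Lift the first Dirichlet eigenfunction of $B$ to two of them with opposite signs, and extend by zero. The result is orthogonal to all pullbacks and has Rayleigh quotient $\lambda_*<\lambda_q$. This is a contradiction, so $\Psi$ is an isometry.

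**The sphere.** For $\mathbb S^d$ take $m=p=d+1$ and $n=2$. Let $V_q$ consist of the spherical harmonics of degree at most two, so $q=(d^2+5d+2)/2$. Then $\lambda_q=2(d+1)>\frac43d$. The last condition in (3) is not needed, because $\mathbb S^d$ is simply connected. ∎

### 5.3 Generic metrics

*Proof of Theorem 5.* The set $\mathcal S_q$ of metrics with $\lambda_0<\dots<\lambda_{q+1}$ is open and dense (Uhlenbeck, 1976). Locally on $\mathcal S_q$, choose the signs of the eigenfunctions continuously. Let $\mathcal D(g)\in\mathbb R^\nu$ list the volume and all $\lambda_i$, $c_{ijk}$ with indices at most $q$. By perturbation theory for simple eigenvalues, $\mathcal D$ is real-analytic on the finite-dimensional conformal families used below, and its directional derivatives depend continuously on $g$.

Let $r(g)$ be the rank of the linear map
$$\phi\mapsto\frac d{dt}\Big|_{t=0}\mathcal D(e^{t\phi}g),\qquad\phi\in C^\infty(X).$$
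This rank is bounded and lower semicontinuous in $g$. It is therefore locally constant on an open dense set $\mathcal G_q\subset\mathcal S_q$.

Fix $g\in\mathcal G_q$ and put $r=r(g)$. Choose an $r$-dimensional subspace $W\subset C^\infty(X)$, and split the coordinates as $\mathcal D=(\mathcal D_1,\mathcal D_2)$, so that $\Xi(w)=\mathcal D_1(e^wg)$ has invertible derivative at $0\in W$. Take a small ball $B\subset W$ about $0$ such that $|w|\le1$ and $e^wg\in\mathcal S_q$ on $2B$, and such that $\Xi$ is an analytic diffeomorphism from $2B$ onto an open set $\Omega$. Define an analytic map $\psi$ on $\Omega$ by
$$\mathcal D_2(e^wg)=\psi(\Xi(w)).$$

We now add shortcuts. Let $0<\theta<1$, and let $Y$ be a finite union of minimizing geodesics joining one point to the points of a $\theta$-net. Choose smooth functions $\phi_n$, supported within distance $1/n$ of $Y$, with $2\log\theta\le\phi_n\le0$ everywhere and $\phi_n=2\log\theta$ on $Y$. Put
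$$g_{n,t,w}=e^{t\phi_n+w}g,\qquad(t,w)\in[0,1]\times\bar B.$$
The set $Y$ has measure zero. By Fact A2, these metrics lie in $\mathcal S_q$ for large $n$, and with the matching choice of signs
$$\mathcal D(g_{n,t,w})\to\mathcal D(e^wg)\quad\text{uniformly in }(t,w).$$
Fix $n$ large. Then $\mathcal D_1(g_{n,t,w})\in\Omega$ for all $(t,w)$.

Near $(t,w)=(0,0)$, the map $(t,w)\mapsto\mathcal D(g_{n,t,w})$ has rank at most $r$, while $\mathcal D_1$ has invertible derivative in $w$. So $\mathcal D_2$ is constant along the level curves of $\mathcal D_1$, and these curves reach $t=0$. Thus
$$\mathcal D_2(g_{n,t,w})=\psi\big(\mathcal D_1(g_{n,t,w})\big)\tag{5}$$
near $(0,0)$. Both sides are analytic, so (5) holds on all of $[0,1]\times\bar B$.

For large $n$, the map $w\mapsto w-\Xi^{-1}(\mathcal D_1(g_{n,1,w}))$ is uniformly small and sends $\bar B$ into itself. At a Brouwer fixed point $w$ we have $\mathcal D_1(g_{n,1,w})=\mathcal D_1(g)$. By (5), also $\mathcal D_2(g_{n,1,w})=\mathcal D_2(g)$.

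Finally, the diameter of $g_{n,1,w}$ is at most $2e^{1/2}\theta\,(1+\operatorname{diam}g)$. This is less than $\eta$ when $\theta$ is small. ∎

### 5.4 Perturbations

In this subsection $N$ is a manifold or weighted graph that is $(q,\delta)$-close to $M$, with $\delta\le1$ and $q$ larger than a constant depending on $M$. Fix $s>0$ and put
$$p=\lfloor\sqrt q\rfloor,\qquad\epsilon=q^{-s}+q^2\delta^{1/2}.$$
Constants do not depend on $q$ or $\delta$. We extend $U$ complex-linearly.

**Lemma 10.** For $f,h\in V_p$,
$$\|Uf\cdot Uh-UP_q(fh)\|\le C\epsilon\,\|f\|\,\|h\|.$$

*Proof.* Let $i,j\le p$. By Fact A1, for every $l$,
$$\|R_{ij}\|_{H^1}\le C_l\,\lambda_q^{-(l-1)/2}\lambda_p^{\,l/2+d}.$$
Since $\lambda_p\le C\lambda_q^{1/2}$, this is smaller than any power of $q$. By Lemma 9, so are $|T_i|$ and $|S_{ij}|$.

All eigenvalues and triple products of $M$ with indices at most $q$ are bounded by $Cq$, again by Fact A1. Hence
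$$|T_i'-T_i|+|S_{ij}'-S_{ij}|\le Cq^3\delta.$$
Also $\lambda_q'-\frac43\lambda_i'\ge1$ for large $q$. Lemma 9 on $N$ now gives
$$\|R'_{ij}\|\le C\big(q^{-s-1}+q^{3/2}\delta^{1/2}\big).$$
The same bound holds for
$$e_i'e_j'-UP_q(e_ie_j)=R_{ij}'+\sum_{k\le q}(c'_{ijk}-c_{ijk})e_k'.$$
Passing to general $f,h$ by bilinearity costs a factor of at most $p+1\le2\sqrt q$. ∎

We next pass from products to smooth functions. Polynomial approximation is not available, because we have no bound on the high moments of the $e_i'$. We use unitary groups instead.

**Lemma 11.** For every $\phi\in C_c^\infty(\mathbb R^m)$,
$$\|\phi\circ\Phi'-UP_p(\phi\circ\Phi)\|\le C_\phi\,\epsilon.$$

*Proof.* Fix $\xi\in\mathbb R^m$. For $0\le t\le1$ put
$$f=\xi\cdot\Phi,\qquad u_t=e^{\mathrm itf},\qquad v_t=UP_pu_t.$$
Then $v_0=1$ and $\dot v_t=\mathrm i\,UP_p(fu_t)$. Lemma 10 gives
$$\|Uf\cdot v_t-UP_q(fP_pu_t)\|\le C\epsilon|\xi|.$$
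Moreover
$$P_p(fu_t)-P_q(fP_pu_t)=P_q\big(f(u_t-P_pu_t)\big)-(P_q-P_p)(fu_t).$$
Since $\|u_t\|_{H^l}\le C_l(1+|\xi|)^l$, the right side has norm at most $C_l(1+|\xi|)^{l+1}\lambda_p^{-l/2}$. Choose $l$ so that $\lambda_p^{-l/2}\le Cq^{-s}$. Then
$$\|\dot v_t-\mathrm i\,Uf\cdot v_t\|\le C(1+|\xi|)^{l+1}\epsilon.$$
The function $Uf=\xi\cdot\Phi'$ is real, so multiplication by $e^{-\mathrm itUf}$ preserves norms. Integrating the derivative of $e^{-\mathrm itUf}v_t$ over $[0,1]$ gives
$$\|e^{\mathrm i\xi\cdot\Phi'}-UP_pe^{\mathrm i\xi\cdot\Phi}\|\le C(1+|\xi|)^{l+1}\epsilon.$$
Now integrate against the Fourier transform of $\phi$. ∎

*Proof of Theorem 6.* Define $\Psi=\pi\circ\Phi'$ where $\Phi'\in\mathcal O$, and let $\Psi$ be constant elsewhere. Choose $\chi\in C_c^\infty(\mathcal O)$ with $\chi=1$ on $\mathcal O_0$.

Lemma 11 with $\phi=\chi$ gives $\|1-\chi\circ\Phi'\|\le C\epsilon$. Lemma 11 with $\phi=\chi\cdot(F\circ\pi)$ then gives
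$$\|F\circ\Psi-UP_pF\|\le C_F\,\epsilon.\tag{6}$$
For $F=e_i$ with $i\le p$ we have $UP_pF=e_i'$. For every $F$ we have $\int UP_pF\,d\mu'=\int F\,d\mu$. This proves both estimates with $\epsilon$ on the right.

It remains to remove the factor $q^2$. Put $\tau=(1/2-\alpha)/2$, and enlarge $s$ so that $s\tau\ge\alpha$. Apply the argument above at the lower level $\min(q,\lceil\delta^{-\tau}\rceil)$. The map $\Psi$ is unchanged, and at that level
$$\epsilon\le C(q^{-s}+\delta^\alpha).\tag{7}$$
If that level is below a constant depending on $i$, or if $\delta>1$, the estimates are trivial because their left sides are bounded. ∎

### 5.5 Loss

The following proposition converts the matching of eigenfunctions into a bound on distances. Its method is the segment-inequality argument of Cheeger and Colding (1996).

**Proposition 12.** Fix $K$ and $D$. There are $J\ge m$, $\eta>0$ and $C$ with the following property. Let $N$ be a $d$-dimensional manifold with $\mathrm{Ric}\ge-K$, diameter at most $D$, and $\Phi'(N)\subset\mathcal O_0$. Put $\Psi=\pi\circ\Phi'$ and
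$$Z_{ij}=\Gamma'(e_i',e_j')-\Gamma(e_i,e_j)\circ\Psi.$$
Let $0<\epsilon\le1$, and suppose that:

1. $|\lambda_i'-\lambda_i|\le1$ and $\|e_i'-e_i\circ\Psi\|_\infty\le\eta$ for all $i\le J$.
2. For all $i,j\le m$, we have $|\lambda_i'-\lambda_i|\le\epsilon$, $\|e_i'-e_i\circ\Psi\|\le\epsilon$, and $Z_{ij}=\Delta'a_{ij}+b_{ij}$ with $\|a_{ij}\|,\|b_{ij}\|\le\epsilon$.

Then $d_{GH}(M,N)\le C\epsilon^{3\beta}$.

*Proof.* The diameters are bounded, so we may assume that $\epsilon$ is small. We use Facts A3 throughout, and write $H_t$ for the heat semigroup of $N$. Put
$$\rho=\epsilon^{1/(3(d+2))},\qquad\kappa=1/(d+1).$$

**Step 1: the differential.** The functions $\Phi'$, $\nabla\Phi'$ and $\Delta'\Phi'$ are bounded. So $\Psi$ is $C$-Lipschitz, and (2) gives $|\Delta'(F\circ\Psi)|\le C_F$ for smooth $F$. Bochner's formula yields
$$|\mathrm{Hess}\,e_i'|^2\le C+\tfrac12\Delta'\Gamma'(e_i',e_i')\le C+\tfrac12\Delta'Z_{ii}.\tag{8}$$
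Integrating (8) bounds $\mathrm{Hess}\,\Phi'$ in $L^2$, so $\|\nabla Z_{ij}\|\le C$. For $t\le1$,
$$\|Z_{ij}\|\le\|Z_{ij}-H_tZ_{ij}\|+\|H_tZ_{ij}\|\le C\sqrt t+2\epsilon/t.$$
Take $t=\epsilon^{2/3}$. The bounded function
$$E=|\Phi'-\Phi\circ\Psi|+\sum_{i,j\le m}|Z_{ij}|$$
then satisfies $\|E\|\le C\epsilon^{1/3}=C\rho^{d+2}$.

At each point, $d\Phi'\,d\Phi'^*$ differs by $O(E)$ from the value of $d\Phi\,d\Phi^*$ at the image under $\Psi$. Since $d\Psi=d\pi\,d\Phi'$ and $d\pi\,d\Phi=\mathrm{id}$, we get $d\Psi\,d\Psi^*=\mathrm{id}+O(E)$. The dimensions of $M$ and $N$ are equal, so
$$\big|\,|d\Psi(v)|-1\big|\le CE\qquad\text{for every unit vector }v.\tag{9}$$

**Step 2: short distances.** Let $r=\mathrm{dist}_N(x,y)\in[\rho,1]$. Integrate (8) against a cutoff function for $B(x,4r)$. This gives
$$\int_{B(x,4r)}|\mathrm{Hess}\,\Phi'|^2d\mu'\le C\mu'(B(x,4r))+Cr^{-2}\rho^{d+2}\le C\mu'(B(x,4r)).$$
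So $h=|\mathrm{Hess}\,\Phi'|+E/r$ has average at most $C$ over $B(x,4r)$.

Let $0<\theta\le1/4$. By the segment inequality, some minimizing unit-speed geodesic $\gamma$ from $B(x,\theta r)$ to $B(y,\theta r)$ satisfies
$$\int_\gamma h\le C\theta^{-d}r.$$
For small $r$, write $\sigma=\Psi\circ\gamma$ in normal coordinates at its initial point. Then $|\ddot\sigma|\le C(1+|\mathrm{Hess}\,\Phi'|)$, so $\dot\sigma$ varies by at most $C\theta^{-d}r$. At some point of $\gamma$ we have $E\le C\theta^{-d}r$. At that point $|\dot\sigma|=1+O(\theta^{-d}r)$, by (9).

The endpoints of $\sigma$ are therefore at distance $\mathrm{length}(\gamma)\,(1+O(\theta^{-d}r))$. Returning to $x$ and $y$ costs $O(\theta r)$. Take $\theta=r^\kappa$. We obtain a constant $r_0>0$ such that
$$|\mathrm{dist}_M(\Psi x,\Psi y)-r|\le Cr^{1+\kappa}\le r/2\qquad\text{whenever }\rho\le r\le r_0.\tag{10}$$
The constants so far do not depend on $J$ or $\eta$.

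**Step 3: distant points stay apart.** Let $f=\mathrm{dist}_N(x,\cdot)$. Fix $t$ so that $\|f-H_tf\|_\infty\le r_0/8$. Then fix $J$ so that
$$\|H_t(f-P_J'f)\|_\infty\le Ct^{-d/4}e^{-t(\lambda_J-1)/2}D\le r_0/8.$$
Thus $f$ is uniformly within $r_0/4$ of a combination of $e_0',\dots,e_J'$ whose coefficients are at most $D$ in absolute value. By hypothesis 1,
$$\mathrm{dist}_N(x,y)\le r_0/2+C_J\big(\mathrm{dist}_M(\Psi x,\Psi y)+\eta\big).$$
We can therefore fix $\eta$ so that
$$\mathrm{dist}_M(\Psi x,\Psi y)\le\eta\quad\Longrightarrow\quad\mathrm{dist}_N(x,y)\le r_0.\tag{11}$$

**Step 4: the image is dense.** Apply (2) to $Q=F\circ\pi$ on both manifolds and subtract:
$$|\Delta'(F\circ\Psi)-(\Delta F)\circ\Psi|\le C\|F\|_{C^3}(E+\epsilon).$$
Integration over $N$ gives
$$\Big|\int(\Delta F)\circ\Psi\,d\mu'\Big|\le C\rho^{d+2}\|F\|_{C^3}.$$
Suppose $\Psi(N)$ misses a ball of small radius $a$. Choose a bump function $\phi$ in that ball with $\int\phi\,d\mu\ge ca^d$ and $\|\phi\|_{C^2}\le Ca^{-2}$. Solve $\Delta F=\phi-\int\phi\,d\mu$, with $\|F\|_{C^3}\le Ca^{-2}$ by the Schauder estimate. Then $ca^d\le C\rho^{d+2}a^{-2}$, so $a\le C\rho$. Thus $\Psi(N)$ is $C\rho$-dense.

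**Step 5: chaining.** Put $r=\sqrt\rho$. Divide a minimizing geodesic of $N$ into pieces with lengths in $[r,2r]$ and apply (10). If the geodesic is shorter than $r$, use the Lipschitz bound instead. This gives
$$\mathrm{dist}_M(\Psi x,\Psi y)\le\mathrm{dist}_N(x,y)+Cr^\kappa.$$

Conversely, divide a minimizing geodesic from $\Psi x$ to $\Psi y$ into $n\le C/r$ pieces of length at most $r$. By Step 4 there are points $x=x_0,x_1,\dots,x_n=y$ whose images lie within $C\rho$ of the division points. By (11), consecutive points are within distance $r_0$ in $N$. Either their distance is less than $\rho$, or (10) applies and shows that it is at most $Cr$. In both cases
$$\mathrm{dist}_N(x_l,x_{l+1})\le\mathrm{dist}_M(\Psi x_l,\Psi x_{l+1})+C(\rho+r^{1+\kappa}).$$
Summing over $l$ gives
$$\mathrm{dist}_N(x,y)\le\mathrm{dist}_M(\Psi x,\Psi y)+Cr^\kappa.$$
So $\Psi$ distorts distances by at most $Cr^\kappa=C\epsilon^{3\beta}$, and its image is $C\rho$-dense. ∎

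*Proof of Theorem 7.* If $\operatorname{diam}N\ge2j$, then $\lambda_j'\le C(d,K)$ (Cheng, 1975). Fix $j$ with $\lambda_j>C(d,K)+1$. For $q\ge j$ and $\delta\le1$, the diameter of $N$ is then less than $D=2j$.

We first check hypothesis 1 of Proposition 12. The function $\mathrm{dist}(\Phi',\Phi(M))$ is $C$-Lipschitz. By Theorem 6 it is small in $L^2$ when $q$ is large and $\delta$ is small. By the lower volume bound it is then uniformly small. Hence $\Phi'(N)\subset\mathcal O_0$ and $\Psi=\pi\circ\Phi'$ is $C$-Lipschitz. The same reasoning applied to $e_i'-e_i\circ\Psi$, for $i\le J$, gives hypothesis 1.

(a) Work at the level used in (7), with $\alpha=1/3$, and now write $q$ for that level. For $i,j\le m$, Lemma 10 gives
$$e_i'e_j'=UP_q(e_ie_j)+2a_{ij},\qquad\|a_{ij}\|\le C\epsilon.$$
On $V_q$, the operator $\Delta'U-U\Delta$ has norm at most $\delta$. So (1) gives
$$\Gamma'(e_i',e_j')=UP_q\Gamma(e_i,e_j)+\Delta'a_{ij}+O_{L^2}(\epsilon).\tag{12}$$
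The function $\Gamma(e_i,e_j)$ is smooth, so replacing $P_q$ by $P_p$ costs $O(\epsilon)$. By (6), the first term on the right of (12) is then $\Gamma(e_i,e_j)\circ\Psi+O_{L^2}(\epsilon)$.

Thus hypothesis 2 holds with $C\epsilon$. Proposition 12 and (7) prove (a), since $s$ is arbitrary.

(b) Use $I$, $G_{ij}$, $n$, $p$ and the level $q$ from the proof of Theorem 4. On $M$ we have $T_i=S_{ij}=0$ for $i,j\le p$. For small $\delta$, Lemma 9 on $N$ therefore gives
$$\|e_i'e_j'-U(e_ie_j)\|\le C\delta^{1/2}\qquad(i,j\le p).$$
Since $\Phi'$ is bounded, induction on the degree gives
$$\|Q(\Phi')-U(Q(\Phi))\|\le C_Q\,\delta^{1/2}\qquad(\deg Q\le n).\tag{13}$$

The set $\Phi(M)$ is an orbit of a compact linear group, so it is a real algebraic set (Onishchik and Vinberg, 1990). It has a nonsingular point, and by homogeneity all its points are nonsingular. The differentials of the generators $Q_1,\dots,Q_k$ of $I$ therefore span each conormal space. Consequently
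$$|\xi-\Phi(\pi\xi)|\le C\sum_l|Q_l(\xi)|$$
for all $\xi$ in some neighbourhood of $\Phi(M)$.

Require closeness up to a larger fixed level, so that hypothesis 1 holds and $\Phi'(N)$ lies in this neighbourhood. Since $Q_l(\Phi)=0$, (13) gives $\|\Phi'-\Phi\circ\Psi\|\le C\delta^{1/2}$. Formula (12) holds with $\delta^{1/2}$ in place of $\epsilon$. By (13), up to $L^2$ errors $O(\delta^{1/2})$, its first term is
$$U\Gamma(e_i,e_j)\approx G_{ij}(\Phi')\approx G_{ij}(\Phi\circ\Psi)=\Gamma(e_i,e_j)\circ\Psi.$$
So hypothesis 2 holds with $C\delta^{1/2}$, and Proposition 12 proves (b). ∎

## Appendix A. Harmonics

We collect the standard facts used above.

**A1. A fixed manifold.** Weyl's law gives $\lambda_k\asymp k^{2/d}$. Elliptic regularity and Sobolev embedding give
$$\|e_i\|_{C^l}\le C_l(1+\lambda_i)^{(l+d)/2}.$$
For $0\le a\le l$ and $k\ge1$,
$$\|f-P_kf\|_{H^a}\le C_l\,\lambda_k^{-(l-a)/2}\|f\|_{H^l}.$$

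**A2. Bounded conformal changes.** Let $u_n$ be uniformly bounded smooth functions that converge almost everywhere to a smooth $u$. Then the volume and eigenvalues of $e^{u_n}g$ converge to those of $e^ug$. Triple products of eigenfunctions with simple limiting eigenvalues converge as well, for suitable signs.

Indeed, the weights in the energies and in the $L^2$ norms converge boundedly almost everywhere. The energies thus converge on fixed functions, and are lower semicontinuous along sequences converging weakly in $H^1$. Rellich's theorem and the min–max principle give convergence of eigenvalues, and $L^2$ convergence of simple eigenfunctions. Moser iteration bounds the eigenfunctions uniformly, so the triple products converge. Applying this along arbitrary convergent sequences of parameters gives the uniformity used in Section 5.3.

**A3. Lower Ricci bounds.** Let $N$ have dimension $d$, $\mathrm{Ric}\ge-K$ and diameter at most $D$. The following hold with constants depending only on $d,K,D$, for radii $r\le10$ and times $t\le1$.

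- (Bishop–Gromov.) We have $\mu'(B(x,r))\ge cr^d$, and $\mu'(B(x,\theta r))\ge c\theta^d\mu'(B(x,r))$ for $\theta\le1$.
- (Li and Yau, 1986.) We have $\|H_t\|_{L^2\to L^\infty}\le Ct^{-d/4}$ and $\|H_tf-f\|_\infty\le C\sqrt t\,\mathrm{Lip}(f)$. The norms $\|e_i'\|_\infty$ and $\|\nabla e_i'\|_\infty$ are bounded in terms of an upper bound for $\lambda_i'$.
- (Cutoffs; Cheeger and Colding, 1996, Theorem 6.33.) There is $\phi:N\to[0,1]$, equal to one on $B(x,r)$ and supported in $B(x,2r)$, with $|\Delta'\phi|\le Cr^{-2}$.
- (Segment inequality; ibid., Theorem 2.11.) Let $A_1,A_2\subset B(x,r)$ and $h\ge0$, and let $\gamma_{ab}$ be a minimizing geodesic from $a$ to $b$. Then
$$\int_{A_1\times A_2}\Big(\int_{\gamma_{ab}}h\Big)d\mu'(a)\,d\mu'(b)\le Cr\big(\mu'(A_1)+\mu'(A_2)\big)\int_{B(x,2r)}h\,d\mu'.$$
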